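# A (7/8 + Ω(n^{−1/4−ε}))-Approximation Algorithm for MAX 3SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every fixed $\varepsilon>0$ we give a randomized polynomial-time algorithm for MAX 3SAT whose expected performance ratio, on instances with $n$ variables and $m$ clauses, is
$$\frac78+\Omega\left(\max\{n^{-1/4-\varepsilon},\ m^{-1/6-\varepsilon}\}\right).$$
The instance may be weighted, may contain clauses of length one and two, and need not be satisfiable. The best earlier bound in terms of $n$ was $7/8+\tilde\Omega(n^{-3/4})$, for satisfiable instances only. The degree of the polynomial running time depends on $\varepsilon$.

Lowering either of the exponents $1/4$ and $1/6$ would give a polynomial-time test that distinguishes satisfiable formulas from random formulas with $n^{3/2-\Omega(1)}$ clauses. We know of no such test.

The algorithm combines semidefinite programming with Gaussian elimination. Its analysis rests on an entropy inequality for dense systems of parity equations.

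## 1 Introduction

The approximability of MAX 3SAT is known up to lower-order terms. Karloff and Zwick [KZ97], building on the work of Goemans and Williamson [GW95], gave a semidefinite programming algorithm with performance ratio 7/8 on satisfiable instances. They conjectured that it has the same ratio on all instances, and Zwick [Zwi02] proved this. Håstad [Hås01] showed that no larger constant is attainable unless $P=NP$. Brakensiek, Huang, Potechin and Zwick [BHPZ26] recently showed that, assuming also the Unique Games Conjecture, the ratio 7/8 cannot be retained when clauses of length up to five are allowed.

These results leave open how far above 7/8 the ratio can be, as a function of the size of the instance. For $m$ unweighted clauses of length exactly three, Håstad and Venkatesh [HV04] obtained an advantage of $\Omega(m^{-1/2})$. Khot and Naor [KN08] approximated the advantage for systems of parity equations in three variables within a factor of $O(\sqrt{n/\log n})$. Their method does not apply directly to clauses, whose expansions also have linear and quadratic terms. Hsieh, Kothari, Pesenti and Trevisan [HKPT24] dealt with these terms and satisfied a $7/8+\tilde\Omega(n^{-3/4})$ fraction of the clauses of any satisfiable formula. They asked whether $7/8+\Omega(n^{-1/2})$ is possible. We prove a stronger bound, for all instances.

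**Theorem 1.1** *For every $\varepsilon>0$ there are a constant $c>0$ and a randomized polynomial-time algorithm that, given a weighted MAX 3SAT instance $I$ with $n$ variables and $m$ clauses, returns an assignment of expected weight at least*
$$\left(\frac78+c\cdot\max\{n^{-1/4-\varepsilon},\ m^{-1/6-\varepsilon}\}\right)opt(I).$$

The proof has two parts. First, either a semidefinite relaxation yields the required advantage, or an optimal assignment makes an odd number of literals true in almost every clause. In the second event we have a nearly satisfiable system of parity equations.

The second part is a trichotomy for such systems. If typical variables occur in at most about $\sqrt n$ equations, a local rule gains $n^{-1/4}$. If the system consists of pieces that each involve an $n^{-1/4}$ fraction of the variables, the pieces can be solved separately. In the remaining case, we show that many variables can be identified with one another, up to signs that depend on only about $n^{1/4}$ "seed" variables. We identify them and start again. This last step (Lemma 5.2) is the main new ingredient.

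Several of our tools come from earlier work.

- The passage from clauses to parity equations is due to Feige [Fei02], and a form of it is used in [HKPT24]. Short parity contradictions appear in [FKO06].
- Our rounding procedures adapt those of Charikar and Wirth [CW04] and of Barak *et al.*[BMO+15].
- Gaussian elimination was applied to nearly satisfiable systems by Berman and Karpinski [BK02]. We use it to generate cutting planes, in the "round or cut" manner of [CFLP00]. The cuts are the cycle inequalities of [BG86].
- Lemma 5.1 is a relative of Ruzsa's covering lemma [Ruz99] and of the rank bounds in [DK11] and [AG24].
- Lemma 5.2 is inspired by the structure theorem of Bateman and Katz [BK12], the entropy method of [GGMT25], and Cohen's theorem on sets of moderate doubling [Coh25]. Those results concern subsets of a group. We may use only short derivations, and we rely on none of them.

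## 2 MAX 3SAT

An instance is a collection of clauses of length at most three with positive weights. We delete empty and tautological clauses, repeated literals and unused variables, and we merge equal clauses. Thus $n\le 3m$ and $m=O(n^3)$. The weights are scaled to sum to 1.

Variables take values in $\{-1,1\}$, with 1 representing TRUE. We write $x_S=\prod_{v\in S}x_v$. A clause with literals $\ell_1,\ell_2,\ell_3$ has the value
$$\frac78+\frac18\Big(\sum_k\ell_k-\sum_{i<j}\ell_i\ell_j+\ell_1\ell_2\ell_3\Big).\tag{1}$$
We use $C$ both for a clause and for its set of variables. The *parity equation* of a clause $C$ of length three is $\ell_1\ell_2\ell_3=1$. We write it as $x_C=s_C$, where $s_C=\pm1$.

Fix $0<\varepsilon\le 1/10$ and put
$$N=\min\{n,\lceil 3m^{2/3}\rceil\},\quad \delta=N^{-1/4-3\varepsilon},\quad \Lambda=N^{1/4+2\varepsilon},\quad T=40\ln n .$$
Note that $T=O(\log N)$ and $\delta\ge 1/n$. We shall obtain the ratio $7/8+\delta/1000$, which gives Theorem 1.1 on rescaling $\varepsilon$.

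Implicit constants may depend on $\varepsilon$. We assume that $N$ is large, as bounded instances can be solved by enumeration. Gaussian variables, entropies and irrational thresholds are computed to inverse polynomial accuracy, which our estimates tolerate.

## 3 The New Approximation Algorithm for MAX 3SAT

Except in steps 1 and 2 of the algorithm below, we consider only the clauses of length three, with their weights rescaled to sum to 1. The parameters $n,m,N$ keep their values.

### 3.1 The Relaxation

The relaxation has a variable $M(S)\in[-1,1]$ for each nonempty set $S$ of at most three variables, and $M(\emptyset)=1$. An assignment $y$ corresponds to the point $M_y(S)=y_S$. We call $M$ *feasible* if:

- there are unit vectors $v_0,\dots,v_n$ with $v_0\cdot v_i=M(\{i\})$ and $v_i\cdot v_j=M(\{i,j\})$;
- for each clause $C$, the numbers $M(S)$, $S\subseteq C$, are the moments of a probability distribution on $\{-1,1\}^C$.

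These are a semidefinite constraint and eight linear inequalities per clause.

Let $p_j(C)$ be the probability, under the distribution of $C$, that exactly $j$ literals are true. Let
$$q(C)=\sum_{\emptyset\ne S\subsetneq C}M(S)^2 .$$
Their weighted averages over the clauses are denoted by $\bar p_j$ and $\bar q$. Note that $1-s_CM(C)=2(p_0(C)+p_2(C))$.

A clause, or its parity equation, is *good* if $1-s_CM(C)\le 1/(2\Lambda)$.

### 3.2 Presentations

A *presentation* of length $w$ consists of a set $\Sigma$ of variables, called *seeds*, and, for every variable $v$, an equation
$$x_v=x_{r(v)}\,\phi_v(x_\Sigma)$$
that is given as a product of at most $w$ good equations. Here $\phi_v$ is a signed monomial. The *root* $r(v)$ is either a variable or the symbol 0, with $x_0=1$. The presentation is *short* if $20(w+1)(|\Sigma|+1)\le\Lambda$.

Introduce new unknowns $z_u$ for the seeds and, separately, $g_A$ for the roots, with $g_0=1$. Substitute $g_{r(v)}\phi_v(z)$ for every $x_v$. An equation is *root-free* if all the $g$'s cancel after this substitution. The *seed system* consists of the root-free equations obtained from a good equation or from a product of two good equations. It is a linear system over $\mathbb F_2$, written multiplicatively.

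Let $|S|\le3$. The presentation *implies* $x_S=s$ if the product of this equation with some three or fewer good equations is root-free and holds for every solution of the seed system. The presentation is *sound* if its seed system is solvable and $sM(S)\ge1/2$ for every implied equation $x_S=s$.

**Lemma 3.1** *Given a short presentation, we can in polynomial time either verify that it is sound, or find a linear inequality that is violated by $M$ and satisfied by $M_y$ for every assignment $y$.*

**Proof:** Soundness is tested by Gaussian elimination. If the seed system is unsolvable, then $x_\emptyset=-1$ is a product of at most $|\Sigma|+1$ of its equations. If it is solvable, then any equation in $z$ that holds for all its solutions is a product of at most $|\Sigma|$ of its equations.

With $z=x_\Sigma$, every equation of the seed system is a product of at most $2+6w$ good equations. Hence a failure of soundness gives an equation $x_S=s$, with $sM(S)<1/2$, that is the product of a list $\mathcal L$ of at most $(|\Sigma|+1)(2+6w)+3+12w\le\Lambda$ good equations. An assignment that violates $x_S=s$ violates a member of $\mathcal L$. So every $M_y$ satisfies
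$$1-sM(S)\le\sum_{C\in\mathcal L}(1-s_CM(C)).$$
At the given point $M$, the left side exceeds $1/2$ and the right side does not. □

### 3.3 The Algorithm

The algorithm returns the best of the assignments produced by the following steps.

1. Run the algorithm of [KZ97], with the weights of clauses of length three multiplied by 7/8 and the other weights by 0.878.
2. Choose a uniformly random assignment.
3. Find a feasible $M$ that maximizes $\bar p_2-7\bar p_0$ to within $\delta$. Round it by Lemma 4.3.
4. Run the ellipsoid method for polynomially many iterations, treating each query point $M$ as follows.
   - (a) If $M$ is infeasible, or $\bar p_0+\bar p_2>20T^2\delta$, return a violated inequality as the cut.
   - (b) Otherwise, if $\bar q\ge400T^4\delta$, round $M$ by Lemma 4.3 and stop.
   - (c) Otherwise, construct the presentations of Lemma 4.4. If one of them is unsound, return the cut given by Lemma 3.1. If all are sound, sample the assignment of Lemma 4.4 and stop.

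## 4 The Performance Ratio of the Algorithm

We first reduce Theorem 1.1 to the following statement.

**Theorem 4.1** *Suppose that some assignment satisfies all but a $\delta$ fraction of the weight of the clauses of length three. Then step 3 or step 4 satisfies, in expectation, at least a $7/8+\delta$ fraction of that weight.*

### 4.1 Clauses of Length 1 and 2

The relaxation of [KZ97] gives each clause a relaxed value, which equals its truth value at integral points. Rounding by a random hyperplane satisfies a clause with probability at least 0.878 times its relaxed value if its length is at most two [GW95, KZ97]. For length three the factor is at least 7/8 [Zwi02]. This is our only use of a computer-assisted result.

**Proof of Theorem 1.1:** Put $\eta=\delta/1000$ and let $y$ be an optimal assignment. Let $s$ be the weight of the clauses of length at most two that $y$ satisfies, and let $u$ be the weight of all the clauses that $y$ violates.

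With its relaxation solved to within $\eta/5$, step 1 has expected weight at least $\frac78opt+0.003s-\eta/5$. Step 2 has expected weight at least
$$\tfrac78(opt-s)+\tfrac12(s+u)=\tfrac78opt-\tfrac38s+\tfrac12u .$$
So one of them gives $\frac78opt+\eta$, unless $s<400\eta$ and $u<310\eta$.

In that case the clauses of length three have weight at least $1-710\eta$, and $y$ violates at most a $\delta$ fraction of this weight. By Theorem 4.1 we obtain at least $(1-710\eta)(7/8+1000\eta)\ge7/8+\eta$. Since $opt\le1$, the ratio is at least $7/8+\eta$ in all cases. □

### 4.2 Clauses of Length 3

Given real random variables $t_v$, their *truncated rounding* consists of signs $X_v$ that are conditionally independent, the mean of $X_v$ being $t_v/T$ truncated to $[-1,1]$.

**Lemma 4.2** *If $\|t_v\|_p\le2p$ for all $v$ and all $p\ge2$, then for $1\le |S|\le4$,*
$$\Big|E[X_S]-T^{-|S|}E\prod_{v\in S}t_v\Big|\le n^{-2}.$$

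**Proof:** Markov's inequality with $p=T/(2e)$ gives $\Pr[|t_v|>T]\le n^{-7}$. The error is at most the expectation of $\prod_{v\in S}|t_v/T|$ over the event that some $t_v$ is truncated. By the Cauchy–Schwarz and Hölder inequalities this is at most $(16/T)^{|S|}(4n^{-7})^{1/2}$. □

**Lemma 4.3** *Every feasible $M$ can be rounded to an assignment of expected weight at least*
$$\frac78+\frac{\bar p_2-7\bar p_0}{8T^2}+\frac{\bar q}{16T^4}-n^{-2}.$$

**Proof:** Let $t_i$ be the inner product of $v_i$ with a standard Gaussian vector, for $0\le i\le n$. Apply truncated rounding and set $x_i=X_0X_i$.

Fix a clause. Let $b_k$ and $r_k$ be the means of $\ell_k$ and of $\ell_i\ell_j$ under its local distribution, where $\{i,j,k\}=\{1,2,3\}$. By (1), Lemma 4.2 and the formula for Gaussian fourth moments, the clause is satisfied with probability at least
$$\frac78+\frac1{8T^2}\sum_k(b_k-r_k)+\frac1{8T^4}\sum_kb_kr_k-n^{-2}.$$
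Checking the eight assignments shows that $\sum_k(b_k-r_k)=2p_2-6p_0$ and $|b_k-r_k|\le2(p_0+p_2)$. Therefore
$$\sum_kb_kr_k=\tfrac12q-\tfrac12\sum_k(b_k-r_k)^2\ge\tfrac12q-6(p_0+p_2).$$
The lemma follows, as $T^2\ge6$. □

The following lemma is proved in Section 5.

**Lemma 4.4** *Let $M$ be feasible, with $\bar p_0+\bar p_2\le20T^2\delta$ and $\bar q<400T^4\delta$. In deterministic polynomial time we can construct at most $n$ short presentations with the following property. If all of them are sound, then we can sample in polynomial time an assignment of expected weight at least $7/8+\delta$.*

**Proof of Theorem 4.1:** Let $y$ be the assignment in the hypothesis, so that $\bar p_0\le\delta$ at $M_y$. If $\bar p_2\ge17T^2\delta$ at $M_y$, then by Lemma 4.3 step 3 gains at least $(17T^2\delta-8\delta)/(8T^2)-n^{-2}\ge\delta$ over 7/8.

Otherwise $\bar p_0+\bar p_2\le18T^2\delta$ at $M_y$. Consider the points $(1-\delta)M_y+\delta M'$ with $\sum_{S\ne\emptyset}|M'(S)|\le1$. Each such $M'$ is the moment vector of a distribution on assignments, the one with density $1+\sum_{S\neq\emptyset}M'(S)x_S$. Hence these points satisfy every cut made in step 4. They include a ball of inverse polynomial radius, so the ellipsoid method stops within polynomially many iterations [GLS88].

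If it stops in (b), Lemma 4.3 gives a gain of at least $25\delta-17.5\delta-n^{-2}\ge\delta$. If it stops in (c), Lemma 4.4 applies. □

## 5 Finding the Presentations

In this section we prove Lemma 4.4.

Call a clause *ordinary* if $s_CM(C)>0$ and $|M(S)|<1/2$ for every nonempty $S\subsetneq C$. By Markov's inequality, the other clauses have weight $O(T^4\delta)$. For an ordinary clause, a sound presentation implies no equation on a nonempty proper subset of $C$, and it does not imply $x_C=-s_C$.

Again by Markov's inequality, the clauses that are not good have weight at most $80\Lambda T^2\delta\le1/2$.

### 5.1 The Three Cases

We maintain a presentation, starting with no seeds and $r(v)=v$, and a set of *retained* clauses, initially the good ones. Choose a retained clause with probability proportional to its weight, order its variables at random, and let $(a,b,c)$ be their roots.

We write $\pi$ for the law of $(a,b,c)$ and for its marginals and conditionals. It is invariant under permutations. The triples in its support, which may have repeated entries, are called *edges*. The roots that occur in them form the set $V$ of *vertices*. Entropies are taken to base $N$. Put
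$$D=N^{1/2+2\varepsilon},\qquad \theta=\varepsilon/100 .$$

A *cherry* $(i,a,b,c,d)$ is obtained by choosing $i\sim\pi$ and then two independent pairs $(a,b)$ and $(c,d)$ from $\pi(\cdot,\cdot\mid i)$. Let $P$ be the law of $(a,c)$, which is symmetric. Two vertices $u,v$ are *close* if $P(u,v)>N^{1/4}\pi(u)\pi(v)$, and *distant* otherwise. The set $B_u$ of vertices close to $u$ satisfies $\pi(B_u)\le N^{-1/4}$.

We distinguish three cases.

**Case 1** $\Pr[\pi(b,c\mid a)\ge1/D]\ge\theta/40$.

**Case 2** Case 1 fails, $H(a\mid b,c)<\varepsilon\theta/40$, and $\Pr[b,c\in B_u]\ge\theta$. Here $u\sim\pi(\cdot\mid a)$ is conditionally independent of $(b,c)$ given $a$.

**Case 3** Neither of the above holds.

We first arrange that $|V|\le N$. If $N<n$, call a variable *rare* if it occurs in at most $m^{1/3}$ good clauses. A rare $a$ has at most $2N^{1/2}$ pairs $(b,c)$. So if $a$ is rare with probability at least $1/6$, then Case 1 holds, and our treatment of that case does not use $|V|\le N$. Otherwise we discard the retained clauses that contain a rare variable. At most $3m^{2/3}\le N$ variables remain. In either event the retained clauses have weight at least $1/4$.

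The *sum* of a tuple of vertices is the sum of the corresponding unit vectors in $\mathbb F_2^V$. A tuple is a *$w$-relation* if its sum is the sum of at most $w$ edges. For $\Sigma'\subseteq V$ we write $u\equiv v \pmod{\Sigma'}$ if $u$, $v$ and some $O(1)$ elements of $\Sigma'$ together form an $O(1)$-relation. The notation $u\equiv0$ has the same meaning with $v$ omitted.

Each edge gives an equation between its three roots and the seeds, and this equation is a product of at most $1+3w$ good equations, where $w$ is the current length. So if $v\equiv r'(v)\pmod{\Sigma'}$ for every vertex $v$, we can add $\Sigma'$ to the seeds and replace $r$ by $r'\circ r$. The new length is $O(w+1)$.

The next two lemmas are proved in Appendices A and B.

**Lemma 5.1 (covering)** *Let $j$ and $w$ be constants and let $\kappa\ge1$. Let $\nu$ be a distribution on a set $\Omega\subseteq V^j$, let $z$ be a tuple of vertices, and let $G\subseteq V$. Suppose that for every $x\in G$ there is a symmetric distribution $\mu_x$ on pairs $(A,B)\in\Omega^2$ such that*

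- *the marginal of $\mu_x$ is at most $\kappa\nu$ pointwise, and*
- *$(x,A,B,z)$ is a $w$-relation for all $(A,B)$ in the support of $\mu_x$.*

*Then we can find in polynomial time a set $\Sigma'$ of size at most $\kappa N^{\varepsilon/3}$ such that $x\equiv0\pmod{\Sigma'}$ for all $x\in G$.*

**Lemma 5.2 (merging)** *In Case 3 we can find, in deterministic polynomial time, a set $\Sigma'$ of size $O(N^{1/4+2\varepsilon/3})$ and a map $r':V\to V$ such that $v\equiv r'(v)\pmod{\Sigma'}$ for all $v$, and*
$$H(r'(a))\le H(a)-\Omega(1).$$

As long as Case 3 holds, we apply Lemma 5.2 and update the presentation and $\pi$. Since $0\le H(a)\le1$, this happens $O(1)$ times. We arrive at Case 1 or Case 2 with a presentation that has length $O(1)$ and $O(N^{1/4+2\varepsilon/3})$ seeds.

### 5.2 Rounding in Case 1

Here we use the current presentation alone. It is short. Assume that it is sound.

Choose a uniformly random solution $z$ of the seed system. Choose independent random signs $g_A$ and $g'_A$ for every root $A$. For an edge $e$, take a good clause $C$ whose roots form $e$, and put $\psi_e=s_C\prod_{v\in C}\phi_v(z)$. By the definition of the seed system, $\psi_e$ does not depend on the choice of $C$. For a variable $v$ with root $A$, let
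$$t_v=\phi_v(z)\Big(g_A+g'_A+D^{-1/2}\sum_{(B,B'):\ \pi(B,B'\mid A)\ge1/D}\psi_{(A,B,B')}\,g_B\,g'_{B'}\Big).$$
The sum is empty if $A\notin V$, and it has at most $D$ terms. By Bonami's inequality [O'D14, Theorem 9.21], a multilinear form of degree two in independent random signs has $p$-norm at most $p-1$ times its 2-norm. Hence $\|t_v\|_p\le2p$ for $p\ge2$. We output the truncated rounding of the $t_v$.

Let $|S|\le 3$, and expand $\prod_{v\in S}t_v$ into signed monomials with positive coefficients. Such a monomial has expectation 0, unless the $g$'s cancel, the $g'$'s cancel, and what remains has a constant value $s$ on the solutions of the seed system.

With the primes dropped, each monomial in $t_v$ is the substituted form of $x_v$, or of $x_v\cdot s_Cx_C$ for a good clause $C$. So a monomial with expectation $s\ne0$ shows that the presentation implies $x_S=s$.

It follows that for an ordinary clause $C$ the linear and quadratic moments of the $t_v$, $v\in C$, vanish. It also follows that every monomial contributes a nonnegative amount to $s_CE\prod_{v\in C}t_v$.

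Suppose that $C$ is also retained, and that its roots can be ordered as $(A,B,B')$ with $\pi(B,B'\mid A)\ge1/D$. Taking the terms with $g_Bg'_{B'}$, $g_B$ and $g'_{B'}$ from the three factors gives a contribution of exactly $D^{-1/2}$. Retained clauses whose roots can be so ordered have weight at least $\theta/160$. By (1) and Lemma 4.2, the expected weight of the assignment is at least
$$\frac78+\Omega(D^{-1/2}T^{-3})-O(T^4\delta)\ \ge\ \frac78+\delta ,$$
because $D^{-1/2}=N^{2\varepsilon}\delta$.

### 5.3 Rounding in Case 2

Call a pair $(a,b)$ *dense* if $\pi(a,b)>N^{1/2}\pi(a)\pi(b)$. The three events
$$\pi(b,c\mid a)\ge1/D,\qquad \pi(c\mid a,b)<N^{-\varepsilon},\qquad \pi(b)<N^{-1-\varepsilon}$$
have probabilities at most $\theta/40$, $\theta/40$ and $N^{-\varepsilon}$. If none of them occurs, then $\pi(b\mid a)\le N^{-1/2-\varepsilon}\le N^{1/2}\pi(b)$. So a random pair is dense with probability at most $\theta/15$.

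Let $\mathcal E$ be the event that $b,c\in B_u$ and that none of $(a,u)$, $(a,b)$, $(a,c)$ is dense. Then $\Pr[\mathcal E]\ge0.8\,\theta$. Put
$$G_u=\{a:\ \Pr[\mathcal E\mid u,a]\ge\theta/4\}.$$
The event that $\mathcal E$ holds and $a\in G_u$ has probability at least $\theta/2$.

**One presentation for each $u$.** For $a\in G_u$, let $\mu_a$ be the law of $(b,c)$ given $u$, $a$ and $\mathcal E$. Its marginal is at most $(4/\theta)N^{1/2}\pi$ and is supported on $B_u$. This is at most $(4/\theta)N^{1/4}\nu$, where $\nu$ is $\pi$ conditioned on $B_u$. Lemma 5.1, with $j=w=1$ and $z$ empty, gives a set $\Sigma_u$ of size $O(N^{1/4+\varepsilon/3})$ such that $a\equiv0\pmod{\Sigma_u}$ for all $a\in G_u$.

Form a graph on $V$ in which $(b,c)$ has weight $\Pr[b,c,\ \mathcal E,\ a\in G_u\mid u]$, and contract $G_u$ to a single node 0. Adjacent nodes are congruent modulo $\Sigma_u$. By region growing [GVY96], we can partition the nodes in polynomial time into parts of radius $O(\log N)$, with at most half of the weight running between different parts.

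Make the center of each part the root of all its vertices, except that the part containing 0 receives the root 0. Add $\Sigma_u$ to the seeds. This gives a presentation $\mathcal P_u$ of length $O(\log N)$ with $O(N^{1/4+2\varepsilon/3})$ seeds, so it is short.

Let $\mathcal E'$ be the event that $\mathcal E$ holds, $a\in G_u$, and $b$ and $c$ lie in the same part for $u$. Then $\Pr[\mathcal E']\ge\theta/4$. On $\mathcal E'$, every retained clause with roots $(a,b,c)$ is root-free in $\mathcal P_u$, so its equation belongs to the seed system of $\mathcal P_u$.

**Combining the presentations.** Assume that all the $\mathcal P_u$ are sound. Choose $u_1,\dots,u_L$ independently from $\pi$, where $L=\lfloor N^{1/4}/12\rfloor$. The *domain* of $l$ contains $B_{u_l}$. In addition, each $a\in G_{u_l}$ is *selected* for this domain independently with probability
$$p(a,u_l)=\frac{\pi(a,u_l)}{N^{1/2}\pi(a)\pi(u_l)}\le1 .$$
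A given vertex lies in a given domain with probability at most $N^{-1/4}+N^{-1/2}\le2N^{-1/4}$.

For each $l$, generate an independent assignment from $\mathcal P_{u_l}$, using a uniformly random solution of its seed system and uniformly random signs for its nonzero roots. A variable $v$ takes its value from the first $l$ whose domain contains the vertex $r(v)$. If there is no such $l$, it takes a random value.

In each of the $L$ assignments, $x_S$ has mean 0 unless the presentation implies an equation $x_S=s$, in which case the mean is $s$. Fix the $u_l$ and the domains. For an ordinary clause $C$, the linear and quadratic terms of (1) then have mean 0, and $s_Cx_C$ has mean 0 or 1.

If $C$ is also retained and has roots $(a,b,c)$, then this mean is 1 whenever, for some $l$:

- $(u_l,a,b,c)$ is in $\mathcal E'$;
- $a$ is selected for the domain of $l$;
- no other domain meets $\{a,b,c\}$.

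These events are disjoint for different $l$. The last condition is independent of the first two and has probability at least $1/2$. Averaged over $(a,b,c)\sim\pi$, the probability that some such $l$ exists is at least
$$\frac L2\sum_{(u,a,b,c)\in\mathcal E'}\pi(u)\,p(a,u)\,\pi(a,b,c)=\frac L2N^{-1/2}\Pr[\mathcal E']=\Omega(N^{-1/4}).$$
The expected weight of the assignment is therefore at least $7/8+\Omega(N^{-1/4})-O(T^4\delta)\ge7/8+\delta$. This completes the proof of Lemma 4.4. □

## 6 Concluding Remarks

The exponents in Theorem 1.1 meet the known barrier for random formulas. Feige and Ofek [FO07] refute random formulas with $\Omega(n^{3/2})$ clauses in polynomial time. We know of no polynomial-time refutation, even a randomized one, for $n^{3/2-\Omega(1)}$ clauses.

**Proposition 6.1** *Let $0<\gamma<1/6$. Suppose that a randomized polynomial-time algorithm has expected ratio $7/8+\Omega(n^{-1/4+\gamma})$, or $7/8+\Omega(m^{-1/6+\gamma})$, on satisfiable instances with clauses of length three. Then there is a randomized polynomial-time test that accepts every satisfiable such formula with probability $1-o(1)$, and rejects a random formula with $m=\lceil n^{3/2-\gamma}\rceil$ clauses with probability $1-o(1)$.*

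**Proof:** For this $m$, either guarantee gives an advantage of $\Omega(n^{-1/4+\gamma})$. Run the algorithm polynomially many times. Accept if some run satisfies more than a $7/8+\sqrt{n/m}$ fraction of the clauses. Since $\sqrt{n/m}\le n^{-1/4+\gamma/2}$, a satisfiable formula is accepted with probability $1-o(1)$. By Hoeffding's inequality, a random formula has such an assignment with probability at most $2^ne^{-2n}$. □

Theorem 4.1 also applies to weighted systems of parity equations in three variables. Replace each equation by the four clauses that exclude its violating assignments. If a $1-\delta$ fraction of the equations can be satisfied, we satisfy an expected fraction of at least $1/2+4\delta$. For such systems this improves on the advantage $\Omega(\sqrt{(\log n)/n})$ guaranteed by [KN08].

The degree of our running time grows very quickly as $\varepsilon$ decreases. It would be interesting to find a more economical proof of Lemma 5.2, and to replace the factor $n^{\varepsilon}$ by a power of $\log n$.

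## A Proof of Lemma 5.1

Let $t=\lceil6j/\varepsilon\rceil$. Choose greedily a maximal $\Sigma'\subseteq G$ in which no nonempty subset of size at most $2t$ is a $2tw$-relation. By maximality, $x\equiv0\pmod{\Sigma'}$ for every $x\in G$. Suppose, for a contradiction, that $|\Sigma'|>\kappa N^{\varepsilon/3}$.

Form a graph on the support of $\nu$. For each $x\in\Sigma'$ it has an arc from $A$ to $B$ with label $x$ and weight $\mu_x(A,B)$, whenever this weight is positive. The total weight is $|\Sigma'|$.

Repeatedly delete a node $A$ whose outgoing weight is less than $|\Sigma'|\nu(A)/4$. By symmetry, the deletions remove total weight at most $|\Sigma'|/2$, so some nodes survive. A single label contributes at most $\kappa\nu(A)$ to the outgoing weight of $A$. Hence every surviving node has arcs to surviving nodes with at least $\Delta=N^{\varepsilon/3}/4$ different labels.

Consider the walks of length $t$ from a fixed surviving node that use $t$ distinct labels. They have at least $(\Delta-t)^t/t!>N^j\ge|\Omega|$ different sets of labels. So two walks with different sets of labels end at the same node.

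Add the $2t$ relations along these two walks. The nodes cancel, and so does $z$. The symmetric difference of the two sets of labels is therefore a nonempty $2tw$-relation, contrary to the choice of $\Sigma'$. □

## B Proof of Lemma 5.2

Put $h=H(a)\le1$ and $\xi=H(a\mid b,c)$, where $(a,b,c)\sim\pi$.

### B.1 From Conditional Entropy to Merging

Let $c\sim\pi$, let $W$ be another random variable, and let $\mathcal G$ be an event. The *level* of a vertex $v$ is $\lfloor\log_2(1/\pi(v))\rfloor$. For a value of $W$ and a level, the corresponding *cell* is the set of values of $c$ of that level that occur, with this value of $W$, in some outcome in $\mathcal G$. Given a constant $\gamma>0$, call a cell *large* if it has at least $N^{\gamma/4}$ elements.

**Claim B.1** *Suppose that $H(c\mid W)\ge\gamma$ and $\Pr[\mathcal G]\ge1-\gamma/4$. Let $\mathcal K$ be the event that $\mathcal G$ holds and the cell determined by $W$ and the level of $c$ is large. Then $\Pr[\mathcal K]\ge\gamma/4$.*

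**Proof:** Suppose that $\mathcal G$ holds, $\mathcal K$ does not, and $\pi(c)\ge N^{-2}$. Then, given $W$, the vertex $c$ has one of $O(N^{\gamma/4}\log N)$ values. In every other event it has at most $N$ values. Therefore
$$\gamma\le\gamma/4+o(1)+\big(\gamma/4+1/N+\Pr[\mathcal K]\big).\qquad□$$

**Claim B.2** *Consider a family of large cells with union $U$. Suppose that any two elements of the same cell are congruent modulo $\Sigma'$. Then we can find $r'$ with $v\equiv r'(v)\pmod{\Sigma'}$ for all $v$ and*
$$H(r'(c))\le h-\pi(U)(\gamma/4-o(1)).$$

**Proof:** Choose a maximal disjoint subfamily and a representative of each of its cells. Map the elements of a chosen cell to its representative. Every other $v\in U$ lies in a cell that meets a chosen cell, and we map it to the representative of that chosen cell. Leave the vertices outside $U$ fixed.

Cells that meet have the same level. So for $v\in U$, the preimage of $r'(v)$ has probability at least $N^{\gamma/4}\pi(v)/2$. □

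Suppose first that $\xi\ge\varepsilon\theta/40$. Take $(a,b,c)\sim\pi$, $W=(a,b)$, $\gamma=\varepsilon\theta/40$, and let $\mathcal G$ be the sure event. Two elements of a cell form a 2-relation. So Claims B.1 and B.2 prove the lemma with $\Sigma'=\emptyset$.

From now on we assume that $\xi<\varepsilon\theta/40$. As Cases 1 and 2 fail, we have
$$H(b,c\mid a)\ge(1-\theta/40)(1/2+2\varepsilon)\ge1/2+\varepsilon,\qquad \Pr[b,c\in B_u]<\theta .\tag{2}$$

### B.2 Ordering the Cherries

In a cherry $(i,a,b,c,d)$, consider the $2\times2$ array of pairs in $\{a,b\}\times\{c,d\}$. By (2), with probability at least $1-4\theta$ every row and every column contains a distant pair. In that event one of the two diagonals consists of distant pairs.

Exchange $c$ and $d$ if $(a,d)$ and $(b,c)$ are both distant while $(a,c)$ and $(b,d)$ are not both distant. Let $Q$ be the resulting law of $(i,a,b,c,d)$.

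The rule is invariant under exchanging $a\leftrightarrow b$ and $c\leftrightarrow d$ simultaneously. So under $Q$ both $(i,a,b)$ and $(i,c,d)$ still have law $\pi$. Moreover,
$$Q(a,c)\le2P(a,c),\qquad \Pr\nolimits_Q[a,c\text{ are close}]\le4\theta .\tag{3}$$
The exchange is at most two-to-one, so it loses at most one bit of entropy. Before the exchange the entropy was $h+2H(b,c\mid a)$. By (2),
$$H(Q)-2h\ge2\varepsilon-o(1).\tag{4}$$

### B.3 A Relation of Nearly Maximum Entropy

A *random relation of size $B$* is a random tuple of at most $B$ vertices that is always a $B$-relation and in which every coordinate has law $\pi$. Its *rate* is its entropy divided by the number of its coordinates. For $B\ge3$ let $\rho(B)$ be the maximum rate. This is a nondecreasing function with values in $[0,1]$.

For constant $B$, a nearly optimal random relation can be found in polynomial time. For each tuple length, we maximize entropy over an explicit polytope of polynomial dimension.

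Define
$$\beta=\varepsilon^2/200,\quad J=\lceil1/\beta\rceil,\quad \eta=2^{-J}\varepsilon/100,\quad \Phi(B)=\lceil200(2^{J+1}B)^3/\varepsilon\rceil .$$
Among the first $O(1/\eta)$ terms of the sequence $3,\Phi(3),\Phi(\Phi(3)),\dots$ we can find a constant $B$ with $\rho(\Phi(B))\le\rho(B)+\eta$.

Take a random relation of size $B$ with rate at least $\rho(B)-\eta$. Concatenate $2^{J+1}$ independent copies of it and permute the coordinates at random. This does not decrease the rate. We obtain an exchangeable random relation
$$R=(X_1,\dots,X_K)$$
of size $2^{J+1}B$, where $K$ is even and $K\ge2^{J+1}$. Let $\rho$ be its rate. By construction,
$$\text{every random relation of size }\Phi(B)\text{ has rate at most }\rho+2\eta.\tag{5}$$

The function $F(j)=H(X_1\mid X_{j+1},\dots,X_K)$ is nondecreasing, with values in $[0,1]$. Let $j_0=\lfloor(K-1)/2^J\rfloor$. For $j=j_0,2j_0,\dots,2^{J-1}j_0$ the differences $F(2j+1)-F(j+1)$ telescope, so one of them is at most $\beta$. Fix this $j$ and put $k=2j+1$. Then $k\ge K/2^{J+1}$. Write
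$$R=(a,A,A',Z),$$
where $a=X_1$, each of $A$ and $A'$ has $j$ coordinates, and $Z$ consists of the last $K-k$ coordinates. By exchangeability,
$$I(a;A\mid Z)=I(a;A'\mid Z)\le\beta .\tag{6}$$

Extend $a$ to a tuple $(i,a,b,c,d)\sim Q$ that is conditionally independent of $R$ given $a$. The next two claims say that, given $Z$, the vertex $a$ is usually generated by few seeds, and yet $c$ is far from being determined by $(Z,b,d)$.

**Claim B.3** *For each value $z$ of $Z$ we can find sets $G_z$ and $\Sigma_z$ such that $|\Sigma_z|\le2N^{2\varepsilon/3}$, every $x\in G_z$ satisfies $x\equiv0\pmod{\Sigma_z}$, and $\Pr[a\notin G_Z]\le0.07\varepsilon$.*

**Proof:** Let $\iota=\log_N(\Pr[A\mid a,Z]/\Pr[A\mid Z])$. By (6), $E\iota\le\beta$. The negative part of $\iota$ has expectation at most $E[N^{-\iota}]/\ln N\le1/\ln N$. Hence $\Pr[\iota>\varepsilon/3]\le3.5\beta/\varepsilon$. The same holds for the analogous quantity $\iota'$ defined with $A'$.

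Let $G_z$ be the set of $x$ such that, given $a=x$ and $Z=z$, the event $\max(\iota,\iota')\le\varepsilon/3$ has probability at least $1/2$. Then $\Pr[a\notin G_Z]\le14\beta/\varepsilon=0.07\varepsilon$.

Let $\mu_x$ be the law of $(A,A')$ given $a=x$, $Z=z$ and this event. It is symmetric. Its marginal is at most $2N^{\varepsilon/3}$ times the law of $A$ given $Z=z$. Now apply Lemma 5.1. □

**Claim B.4** $H(c\mid Z,b,d)\ge\varepsilon$.

**Proof:** Put $\Xi=H(i,a,c\mid Z,b,d)$. We show that if $\Xi$ were small, we could build a long random relation that contradicts (5).

*Splitting $R$.* For even $p$ with $0\le p\le K-2$, let
$$f(p)=H(X_{p+1},X_{p+2}\mid X_1,\dots,X_p).$$
By the chain rule, the average of these $K/2$ numbers is $2\rho$. So $f(p)+f(K-2-p)\ge4\rho$ for some even $p$. Split $R$ as $(\sigma,X,X',\sigma')$, where $\sigma$ has $p$ coordinates and $X,X'$ are single coordinates. By exchangeability,
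$$H(X,X'\mid\sigma)+H(X,X'\mid\sigma')\ge4\rho .\tag{7}$$

*One block.* Sample $R$ and write it as $(a_1,\dots,a_k,Z)$. Then do the following independently for $l=1,\dots,k$.

- Extend $a_l$ to $(i_l,a_l,b_l,c_l,d_l)\sim Q$.
- Extend $c_l$ to a new copy $(\sigma_l,c_l,c'_l,\sigma'_l)$ of $(\sigma,X,X',\sigma')$, conditionally independent of everything else given $c_l$.

Both extensions are possible because $a_l$ and $c_l$ have law $\pi$. Define
$$\Gamma=(\sigma_l)_l,\qquad \Gamma'=(\sigma'_l)_l,\qquad Y=(i_l,a_l,c_l)_l,\qquad O=\big(Z,(b_l,d_l,c'_l)_l\big).$$
The tuple $O$ has $K+2k$ coordinates. Add $R$, the $2k$ edges of the cherries, and the $k$ new copies of $R$. All the coordinates of $Y$ cancel, so $(\Gamma,O,\Gamma')$ is a relation. Each of its coordinates has law $\pi$.

Let $\Theta$ denote the first copy of $R$ together with the $k$ cherries. Then $H(\Theta)=K\rho+k(H(Q)-h)$, and $(O,Y)$ carries the same information as $\Theta$ together with $(c'_l)_l$. Conditional independence gives
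$$I(\Theta;\Gamma)\le kI(X;\sigma),\qquad H\big((c'_l)_l\mid\Theta,\Gamma\big)=kH(X'\mid X,\sigma).$$
Since $H(X'\mid X,\sigma)-I(X;\sigma)=H(X,X'\mid\sigma)-h$, we get
$$H(O,Y\mid\Gamma)\ge K\rho+k(H(Q)-2h)+kH(X,X'\mid\sigma).$$
The same bound holds with $\Gamma'$ and $\sigma'$. Also, by exchangeability,
$$H(Y\mid O)\le\sum_lH(i_l,a_l,c_l\mid Z,b_l,d_l)=k\,\Xi .$$
Combining these bounds with (7) gives
$$\tfrac12\big(H(O\mid\Gamma)+H(O\mid\Gamma')\big)\ge(K+2k)\rho+k(H(Q)-2h-\Xi).\tag{8}$$

*A chain of blocks.* Let $t=\lceil20K/\varepsilon\rceil$. Sample $\Gamma_0$ from the law of $\Gamma$. For $s=1,\dots,2t$, sample $(O_s,\Gamma_s)$ as follows, independently of the past given $\Gamma_{s-1}$.

- For odd $s$, use the law of $(O,\Gamma')$ given $\Gamma=\Gamma_{s-1}$.
- For even $s$, use the law of $(O,\Gamma)$ given $\Gamma'=\Gamma_{s-1}$.

When we add the $2t$ block relations, the intermediate $\Gamma_s$ cancel. So
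$$(\Gamma_0,O_1,\dots,O_{2t},\Gamma_{2t})$$
is a random relation with at most $2t(K+2k)+2kK$ coordinates. It is the sum of at most $2t\big((k+1)2^{J+1}B+2k\big)$ edges. Both numbers are at most $\Phi(B)$.

By the chain rule and the Markov property, its entropy is at least $t\big(H(O\mid\Gamma)+H(O\mid\Gamma')\big)$. From (5) and (8),
$$2t\big[(K+2k)\rho+k(H(Q)-2h-\Xi)\big]\le\big(2t(K+2k)+2kK\big)(\rho+2\eta).$$
Divide by $2tk$ and use $K+2k\le3\cdot2^{J+1}k$. This gives
$$H(Q)-2h-\Xi\le12\cdot2^J\eta+2K/t\le\varepsilon/4 .$$
By (4), $\Xi\ge7\varepsilon/4-o(1)$. Finally,
$$\Xi\le H(c\mid Z,b,d)+H(i\mid c,d)+H(a\mid i,b)=H(c\mid Z,b,d)+2\xi ,$$
and $\xi<\varepsilon\theta/40$. The claim follows. □

### B.4 Choosing the Seeds

Apply Claim B.1 with $W=(Z,b,d)$ and $\gamma=\varepsilon$. Let $\mathcal G$ be the event that $a\in G_Z$ and that $a$ and $c$ are distant. By (3) and Claim B.3, $\mathcal G$ fails with probability at most $0.07\varepsilon+4\theta\le\varepsilon/4$. So by Claim B.4, $\Pr[\mathcal K]\ge\varepsilon/4$.

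Let $c$ and $\tilde c$ lie in one cell, belonging to the value $(z,b,d)$. There are $a,\tilde a\in G_z$ such that $(a,b,c,d)$ and $(\tilde a,b,\tilde c,d)$ are 2-relations. By Claim B.3, $c\equiv\tilde c\pmod{\Sigma_z}$.

It remains to show that a few values of $z$ suffice. Let $U_z$ be the union of the large cells whose value of $Z$ is $z$. The vertex $c$ is conditionally independent of $Z$ given $a$. By (3), $Q(c=v\mid a)\le2N^{1/4}\pi(v)$ whenever $a$ and $v$ are distant. Hence
$$\Pr[\mathcal K,\ Z=z,\ c=v]\le2N^{1/4}\pi(v)\Pr[Z=z].$$
The left side is 0 unless $v\in U_z$. Summing over $z$ gives
$$\Pr[v\in U_Z]\ge\frac{\Pr[\mathcal K\mid c=v]}{2N^{1/4}} .$$

Take $L=\lceil2N^{1/4}\rceil$ independent samples $z_1,\dots,z_L$ of $Z$, and let $U=\bigcup_lU_{z_l}$. Then
$$\Pr[v\in U]\ge1-e^{-\Pr[\mathcal K\mid c=v]}\ge\tfrac12\Pr[\mathcal K\mid c=v],$$
so the expectation of $\pi(U)$ is at least $\varepsilon/8$. The method of conditional expectations finds $z_1,\dots,z_L$ with $\pi(U)\ge\varepsilon/8$.

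Put $\Sigma'=\bigcup_l\Sigma_{z_l}$. Its size is $O(N^{1/4+2\varepsilon/3})$. Claim B.2, applied to the large cells of $z_1,\dots,z_L$, gives a map $r'$ that lowers the entropy by at least $\varepsilon^2/32-o(1)$.

Every distribution used in the construction is on tuples of constant length, so the construction takes deterministic polynomial time. This completes the proof of Lemma 5.2. □
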